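# The cost of covariance locking in Gaussian-mixture variational inference for isotropic targets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Variational calculations with Gaussian mixtures become cheaper when the covariance matrices are locked, i.e., proportional to one another. We determine the cost of this restriction for isotropic targets whose standardized squared radius has a limit law as the dimension $d$ grows. Our regularity conditions hold for all generalized normal densities $p\propto\exp(-|x|^\beta)$. For $e^{Rd+o(d)}$ components sharing a diverging number $e^{Sd+o(d)}$ of covariance shapes, we find the exact limit of the smallest Kullback-Leibler distance. For a single shape we find a different formula, valid when the radial limit is normal and narrower than that of a Gaussian. For generalized normal targets with $\beta>2$, vanishing error takes $(1-\sqrt{1-2/\beta})^{-d/2+o(d)}$ components with any fixed number of shapes. The unrestricted optimum $(\beta/2)^{d/4+o(d)}$ is reached only if the number of shapes grows at the same exponential rate. For these targets we also show, in every dimension, that $k$ arbitrary Gaussians improve on the best single one by at most $(\beta-2)(\log k)/(d+\beta-2)$, with an asymptotically sharp constant.

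**AMS 2000 subject classifications:** Primary 62F15; secondary 62E17, 94A17.

**Keywords and phrases:** Variational inference, normal mixtures, covariance constraints, soft covering.

## 1. Introduction

Variational Bayes (VB) replaces a target density $p$ by the member $q$ of a tractable family that minimizes the Kullback-Leibler (KL) distance $D(q\|p)=\int q\log(q/p)$. Multivariate normal distributions are a common choice (Opper and Archambeau 2009), and normal mixtures are their natural extension. To make the entropy of a mixture manageable, Zobay (2014) combined a pairwise bound with the requirement that all covariance matrices be multiples of one base matrix. He called such mixtures shape- and orientation-locked.

His first test case was the isotropic density $p\propto\exp(-|x|^\beta)$ on $\mathbb R^d$, and it left two questions open. For $\beta>2$, no centered isotropic mixture was found that improved on a single Gaussian, which suggested that the single Gaussian is the global optimum. More generally, the benefit of mixtures decreased with the dimension. Locking was named as a possible cause, although it was expected to matter less for an isotropic target.

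Existing theory does not settle these questions. Jaakkola and Jordan (1998) showed that $k$ components gain at most $\log k$. In this example the error of one Gaussian stays bounded as $d\to\infty$, so their result does not exclude that a fixed number of components removes it. Huix, Korba, Durmus and Moulines (2024) proved an upper bound of order $(\log k)/k$, with a target-dependent constant, for targets that are themselves Gaussian location mixtures. Petit-Talamon, Lambert and Korba (2025) extended it to isotropic components of different variances. Ma, Wu and Yang (2024) obtained matching upper and lower bounds for approximating location mixtures on the line, together with multivariate extensions, and Nguyen (2026) studied qualitative conditions for KL approximability. To our knowledge, the optimal error has not been determined as a function of both the number of components and the number of covariance shapes.

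Here we compute the high-dimensional limit of this error for a class of isotropic targets. It turns out that locking can be exponentially expensive even when the target has no preferred direction. The lower bounds allow arbitrary weights, means and base matrices. The matching constructions use the soft-covering method of Wyner (1975) and Han and Verdú (1993).

Section 2 introduces the trial functions and targets. Section 3 states the limit theorems, and Sec. 4 applies them to the generalized normal distribution, where we also give a bound for finite $d$. Section 5 summarizes the results. The limit theorems are proved in the appendices.

## 2. Variational approximations with a limited number of shapes

### 2.1. General considerations

Two positive definite matrices have the same *shape* if they are proportional. Let $\mathcal Q_d(k,\ell)$ be the set of normal mixtures on $\mathbb R^d$ with at most $k$ components and at most $\ell$ shapes. For a target $p_d$, put

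$$K_d(k,\ell)=\inf_{q\in\mathcal Q_d(k,\ell)}D(q\|p_d).\tag{1}$$

Thus $\ell=1$ gives the locked family and $\ell=k$ gives all mixtures. We record three simple facts.

(i) The families are invariant under invertible affine maps. Results for isotropic targets therefore extend to their elliptical images.

(ii) The pairwise objective of Zobay (2014) is an upper bound on the KL distance. Our lower bounds thus apply to it as well. Our constructions refer to the exact distance.

(iii) Write $h$ for differential entropy. For any mixture $q=\sum_{i=1}^k w_iq_i$, the inequality $q\ge w_iq_i$ gives the Jaakkola-Jordan bound in the two forms

$$\sum_iw_iD(q_i\|p)\le D(q\|p)+\log k,\qquad h(q)\le\sum_iw_ih(q_i)+\log k.\tag{2}$$

### 2.2. Targets with a radial limit law

Let $\varphi$ be the standard normal density on $\mathbb R^d$. We consider probability densities

$$p_d(x)=\varphi(x)e^{-U_d(T(x))},\qquad T(x)=\frac{|x|^2-d}{\sqrt{2d}},\tag{3}$$

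under the following conditions.

**(A1)** The functions $U_d$ converge uniformly on compact sets to a continuous function $U$, and $\nu(dt)=(2\pi)^{-1/2}e^{-t^2/2-U(t)}dt$ is a probability measure.

**(A2)** There are constants $C,m$ such that $|U_d(t)|\le C(1+|t|^m)$ and $\sup p_d\le e^{Cd}$ for all $d$.

Then $\nu$ is the limit law of $T$ under $p_d$. We say that a law on $\mathbb R$ *has Gaussian factor $v$* if it equals $\mu*\mathcal N(0,v)$ for some probability measure $\mu$. Let $v_*\ge0$ be the largest Gaussian factor of $\nu$, and define

$$\Lambda(v)=\inf_\mu D\big(\mu*\mathcal N(0,v)\,\|\,\nu\big).\tag{4}$$

Lévy's continuity theorem shows that $v_*$ is attained and that the laws with a given Gaussian factor form a weakly closed set. Hence $\Lambda(v)=0$ if and only if $v\le v_*$.

For a normal limit, (4) is explicit. Put

$$\Psi(z)=\tfrac12(z-1-\log z)\quad(z\ge1),\qquad\Psi(z)=0\quad(z\le1).$$

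Normal laws maximize entropy for a given second moment. It follows that

$$\nu=\mathcal N(0,\tau)\quad\Longrightarrow\quad v_*=\tau,\qquad\Lambda(v)=\Psi(v/\tau).\tag{5}$$

## 3. Optimal approximations in high dimensions

Throughout this section and the appendices, (A1) and (A2) hold, and $\ell_d\le k_d$ are positive integers with

$$d^{-1}\log k_d\to R<\infty,\qquad d^{-1}\log\ell_d\to S.\tag{6}$$

### 3.1. A growing number of shapes

We first describe the mechanism informally. Under a component with covariance eigenvalues $s_j$ and corresponding mean coordinates $m_j$,

$$\operatorname{Var}T=\frac1d\sum_{j=1}^d(s_j^2+2s_jm_j^2).\tag{7}$$

To fit a thin radial shell, a component needs small eigenvalues. This costs entropy, of which the mixture can recover at most $\log k$. Suppose that the components of one shape together have second moment $c$ in an eigendirection with eigenvalue $s$. Their squared means then average to $c-s$, and the direction contributes $s(2c-s)$ to (7). Reducing $c$ again costs entropy, of which at most $\log\ell$ can be recovered.

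This leads us to define

$$v(R,S)=\inf\Big\{\mathbb E[s(2c-s)]:\ \mathbb Ec\le1,\ \ \mathbb E\log c\ge-2S,\ \ \mathbb E\log s\ge-2R\Big\},\tag{8}$$

where the infimum is over pairs of random variables with $0<s\le c$.

**Theorem 1.** *Under (A1), (A2) and (6),*

$$\liminf_{d\to\infty}K_d(k_d,\ell_d)\ge\Lambda(v(R,S)).$$

*If in addition $\ell_d\to\infty$, then $K_d(k_d,\ell_d)\to\Lambda(v(R,S))$.*

The two ends of the range $0\le S\le R$ can be evaluated directly.

(i) By Jensen's inequality, every admissible pair satisfies

$$\mathbb E[s(2c-s)]\ge\mathbb Es^2\ge e^{-4R},$$

with equality throughout only for $c\equiv s\equiv e^{-2R}$. The infimum in (8) is attained (Lemma 3). Therefore

$$v(R,R)=e^{-4R},\qquad v(R,S)>e^{-4R}\quad\text{for }S<R.\tag{9}$$

(ii) For $S=0$ the constraints force $c\equiv1$. Put

$$g(s)=s(2-s)=1-(1-s)^2.$$

Then $v(\cdot,0)$ is the greatest convex minorant of $r\mapsto g(e^{-2r})$ on $[0,\infty)$. The latter function is first concave and then convex. Its tangent through $(0,1)$ touches it at the positive root $r_0\approx0.628$ of $e^{2r}=1+4r$. With $a_0=(1-e^{-2r_0})^2/r_0\approx0.8145$, we obtain

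$$v(R,0)=\begin{cases}1-a_0R,&R\le r_0,\\ g(e^{-2R}),&R\ge r_0.\end{cases}\tag{10}$$

Theorem 1 and (9) give the following consequence.

**Corollary 1.** *Suppose $0<v_*<1$. Then $K_d(k_d,k_d)\to0$ if and only if $R\ge\frac14\log(1/v_*)$. At this critical rate, $K_d(k_d,\ell_d)\to0$ if and only if $S=R$.*

If $v_*=0$, no finite rate suffices. If $v_*\ge1$, any $k_d\to\infty$ suffices even with one shape, because the construction for $R=0$ in Appendix C uses only centered isotropic components.

### 3.2. Locked mixtures

One might expect (10) to describe the locked family as well, but this is false in general. The linear part of (10) is attained by covariance matrices with two distinct eigenvalues. Such a matrix leaves a trace in the fluctuations of weighted sums of squares. Averaging over a growing number of orientations removes this trace, whereas a bounded number does not.

To state the result, define for $z>1$

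$$f_z(r)=\frac{z}{z-g(e^{-2r})},\qquad r\ge0,$$

and let $\check f_z$ be its greatest convex minorant. For $0<\tau<1$, put

$$\lambda(R)=\inf\{z>1:\ (1-\tau)\check f_z(R)\le1\}.\tag{11}$$

Since $f_z\le f_z(0)=z/(z-1)$, we have $\lambda(R)\le\lambda(0)=1/\tau$.

**Theorem 2.** *Assume (A1), (A2) and (6).*

*(a) If $v_*<1$, then $K_d(k_d,1)\to0$ if and only if $g(e^{-2R})\le v_*$.*

*(b) If $\nu=\mathcal N(0,\tau)$ with $0<\tau<1$, then $K_d(k_d,1)\to\Psi(\lambda(R))$.*

*(c) For $\nu$ as in (b) and any fixed $\ell$, $K_d(k_d,\ell)\to0$ if and only if $g(e^{-2R})\le\tau$.*

## 4. Example: Multivariate generalized normal distribution

### 4.1. Critical numbers of components

After rescaling, the target of Zobay (2014) is $p_d\propto\exp[-(d/\beta)(|x|^2/d)^{\beta/2}]$. With $u=t\sqrt{2/d}\ge-1$,

$$U_d(t)-U_d(0)=d\left[\frac{(1+u)^{\beta/2}-1}{\beta}-\frac u2\right].$$

This converges locally uniformly to $(\beta-2)t^2/4$. Its modulus is at most $Cd(u^2+|u|^m)\le C'(t^2+|t|^m)$, where $m=\max(2,\beta/2)$. Stirling's formula gives $e^{-U_d(0)}\to\sqrt{\beta/2}$. Finally, $\sup p_d$ is $e^{d/\beta}$ times the value of $p_d$ at $|x|^2=d$. Thus (A1) and (A2) hold with

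$$\nu=\mathcal N(0,2/\beta).$$

For $\beta\le2$, the error of locked mixtures therefore vanishes whenever $k_d\to\infty$. For light tails, the results of Sec. 3 give the following.

**Corollary 2.** *Let $\beta>2$. Then $K_d(k_d,k_d)\to\Psi(\beta e^{-4R}/2)$. The smallest rate $R$ at which the error vanishes is*

- *$\frac14\log(\beta/2)$ for unrestricted covariances;*
- *the solution of $v(R,0)=2/\beta$, if $\ell_d\to\infty$ and $\log\ell_d=o(d)$;*
- *$-\frac12\log\big(1-\sqrt{1-2/\beta}\big)$ for any fixed number of shapes.*

TABLE 1. *Critical rates $R$ from Corollary 2.*

| $\beta$ | Unrestricted | $\ell_d\to\infty$, $S=0$ | Fixed $\ell$ |
|---|---|---|---|
| 2.2 | 0.024 | 0.112 | 0.179 |
| 2.5 | 0.056 | 0.246 | 0.296 |
| 3 | 0.101 | 0.409 | 0.431 |
| 8 | 0.347 | 1.005 | 1.005 |

For $\beta=4$, locking raises the required number of components from about $1.19^d$ to about $1.85^d$. As $\beta\downarrow2$, the unrestricted rate behaves as $(\beta-2)/8$ and the locked rate as $\sqrt{(\beta-2)/8}$. No power of the unrestricted count therefore bounds the locked count for all $\beta$. By (10), the last two columns differ whenever $2<\beta<2/g(e^{-2r_0})\approx4.096$. In this range, a number of shapes that diverges arbitrarily slowly already saves an exponential factor.

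### 4.2. A bound valid in every dimension

For moderate $k$, the reduced effectiveness of mixtures can be quantified without taking a limit. Let $\chi\sim\chi^2_d$. We now scale the target as $p\propto\exp[-F(|x|^2)]$, where $F(y)=by^{\beta/2}$ and $b$ is fixed by $\mathbb E[\chi F'(\chi)]=d/2$.

**Proposition.** *Let $\beta\ge2$ and $\eta=(\beta-2)/(d+\beta-2)$. For every mixture $q=\sum_{i=1}^kw_i\mathcal N(m_i,\Sigma_i)$,*

$$D(q\|p)-D(\varphi\|p)\ \ge\ D(q\|\varphi)-\frac\eta2\sum_iw_i|m_i|^2\ \ge\ (1-\eta)D(q\|\varphi)-\eta\log k.\tag{12}$$

*Proof.* Let $X=m+\Sigma^{1/2}Z$ with $Z\sim\varphi$, and use an eigenbasis of $\Sigma$. Average $|X|^2$ over the sign change $Z\to-Z$ and over permutations of the coordinates of $Z$. Since $F$ is convex, this gives

$$\mathbb EF(|X|^2)\ge\mathbb EF(|m|^2+\bar s\chi),\qquad\bar s=\operatorname{tr}\Sigma/d.$$

The identity $\mathbb E\chi^{\beta/2}=(d+\beta-2)\mathbb E\chi^{\beta/2-1}$ shows that $\mathbb EF'(\chi)=(1-\eta)/2$. Bounding $F$ below by its tangent at $\chi$, we find

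$$\mathbb EF(|X|^2)-\mathbb EF(\chi)\ge\frac{1-\eta}2|m|^2+\frac{\operatorname{tr}\Sigma-d}2=\frac{\mathbb E|X|^2-d}2-\frac\eta2|m|^2.$$

Now $\log(\varphi/p)=F(|x|^2)-|x|^2/2+\text{const}$, so averaging over the components proves the first inequality. The second follows from $|m_i|^2/2\le D(\mathcal N(m_i,\Sigma_i)\|\varphi)$ and (2). □

The first inequality shows that $\varphi$ is the global optimum among all centered mixtures, whatever their covariances. This confirms the numerical finding of Zobay (2014). The second shows that $\varphi$ is the best single Gaussian and that

$$K_d(1,1)-K_d(k,k)\le\frac{\beta-2}{d+\beta-2}\log k.\tag{13}$$

For $\beta>2$, no constant factor smaller than one can be inserted in (13). Indeed, for $k=\lceil e^{Rd}\rceil$ the right-hand side tends to $(\beta-2)R$, while the left-hand side tends to

$$\Psi(\beta/2)-\Psi(\beta e^{-4R}/2)=(\beta-2)R+O(R^2).$$

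## 5. Summary and conclusions

We have studied how far locked mixtures can be improved by freeing their covariances, for isotropic targets satisfying (A1) and (A2). (i) With a diverging number of shapes, the optimal limiting error is given by (4) and (8). (ii) When $0<v_*<1$, the optimal exponential rate of components requires the same rate of shapes. (iii) For light-tailed generalized normal targets, any fixed number of shapes has the same critical rate as one. (iv) For these targets, freeing the covariances does not help at moderate $k$, since the total gain is $O((\log k)/d)$ in any case.

The constructions are existence results and do not supply an efficient optimization method. For fixed $\ell\ge2$ we have found the critical rate for normal radial limits, but not the limiting error below that rate. Non-elliptical targets, such as state-space posteriors, are not covered.

## Appendix A: Auxiliary results

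We use the data-processing inequality and the joint lower semicontinuity of $D$ under weak convergence. We also use

$$q(A)\le\frac{D(q\|p)+\log2}{\log(1/p(A))}.$$

It shows that, if $D(q_d\|p_d)$ is bounded, tightness and convergence in probability to constants carry over from $p_d$ to $q_d$. The letters $Z,Z_j$ denote independent standard normal variables or vectors.

**Lemma 1.** *Let $\omega_1,\dots,\omega_d$ be uniformly bounded weights, depending on $d$, whose empirical law converges to the law of $\omega$. Under $p_d$,*

$$W=\frac1{\sqrt{2d}}\sum_j\omega_j(X_j^2-1)\tag{A.1}$$

*converges to the law $\nu_\omega$ of $(\mathbb E\omega)T_\infty+(\operatorname{Var}\omega)^{1/2}Z$, where $T_\infty\sim\nu$ is independent of $Z$.*

*Proof.* Under $\varphi$, the central limit theorem gives the corresponding joint limit of $(T,W)$ with $T_\infty\sim\mathcal N(0,1)$. For continuous $\psi$ with compact support, (A1) permits passage to the limit in $\mathbb E_\varphi[\psi(T,W)e^{-U_d(T)}]$. The limiting measure has mass one, so the convergence is weak. □

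**Lemma 2.** *(a) Let $Q=\sum_j[a_j(Z_j^2-1)+b_jZ_j]$ have variance $\sigma^2$. With a universal constant $C$,*

$$\big|\mathbb Ee^{iuQ}-e^{-\sigma^2u^2/2}\big|\le C|u|\max_j|a_j|,\qquad\big|\mathbb Ee^{iuQ}\big|\le\prod_j(1+4u^2a_j^2)^{-1/4}.$$

*(b) Let $W_d$ converge in law to $\rho$. Suppose that, conditionally on an auxiliary variable, $W_d$ is the sum of such a form $Q$ and a variable independent of $Q$. Suppose also that $\max_j|a_j|\to0$ uniformly and that, for each $v'<v$, the conditional variance of $Q$ is at least $v'$ with probability tending to one. Then $\rho$ has Gaussian factor $v$.*

*Proof.* Gaussian integration gives

$$\log\mathbb Ee^{iuQ}=\sum_j\left[-iua_j-\tfrac12\log(1-2iua_j)-\frac{u^2b_j^2}{2(1-2iua_j)}\right].$$

Taking real parts proves the second bound. For small $|u|\max|a_j|$, the sum equals $-\frac12\sigma^2u^2(1+\epsilon)$ with $|\epsilon|\le C|u|\max|a_j|\le\frac12$. The first bound then follows from

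$$|e^{-x(1+\epsilon)}-e^{-x}|\le x|\epsilon|e^{-x/2}\le|\epsilon|\qquad(x\ge0).$$

For larger $|u|\max|a_j|$ it is trivial.

For (b), let $0\le v'<v$. Part (a) gives $\mathbb Ee^{iuW_d}=e^{-v'u^2/2}\psi_d(u)+o(1)$, where $\psi_d$ is a characteristic function. By Lévy's theorem, $\hat\rho(u)e^{v'u^2/2}$ is a characteristic function. Let $v'\uparrow v$ and apply the theorem again. □

**Lemma 3.** *(a) Let random pairs $0<s_d\le c_d$ satisfy the constraints in (8) up to errors $o(1)$. If $\mathbb P(A_d)\to1$, then*

$$\liminf\mathbb E[s_d(2c_d-s_d)1_{A_d}]\ge v(R,S).$$

*The infimum in (8) is attained.*

*(b) The infimum is unchanged if we use only finitely valued pairs, with $\mathbb E\log c>-2S$ when $S>0$ and $\mathbb E\log s>-2R$ when $R>0$.*

*Proof.* (a) The constraints bound $\mathbb Ec_d$ and $\mathbb E|\log s_d|$, so the pairs are tight in $(0,\infty)^2$. The positive parts of their logarithms are uniformly integrable. By Fatou's lemma, every limit law is admissible, and its objective is at most the lower limit along the corresponding subsequence. A minimizing sequence gives attainment.

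(b) Mix the law of an admissible pair with a small atom at $(1,1)$ to obtain the strict inequalities. Next truncate both variables at a large constant, using monotone convergence. Finally, replace them by their conditional expectations on a fine finite partition. This preserves $s\le c$ and $\mathbb Ec$, and does not decrease the expected logarithms. Each step changes the objective arbitrarily little. □

## Appendix B: Proofs of the lower bounds

Since $K_d\le D(\varphi\|p_d)=\mathbb E_\varphi U_d(T)=O(1)$, it suffices to consider mixtures $q_d$ with bounded $D(q_d\|p_d)$. A *substantial submixture* is obtained, possibly along a subsequence, by renormalizing a set of components whose total weight is bounded away from zero.

**Lemma 4.** *After discarding components of total weight $o(1)$, the following hold.*

*(a) Uniformly over the components, $\mathbb E|X|^2\le d+o(d)$ and $\log\det\Sigma\ge-2Rd-o(d)$.*

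*(b) Every substantial submixture $q'$ satisfies $D(q'\|p_d)=O(1)$ and $h(q')\ge\frac d2\log(2\pi e)-o(d)$.*

*Proof.* The statistic $T$ is tight under $q_d$, so $q_d(|T|>d^{1/4})\le\epsilon_d^2$ for some $\epsilon_d\to0$. Discard the components that give this event probability greater than $\epsilon_d$. Their weight is at most $\epsilon_d$. Every Gaussian satisfies $\mathbb E|X|^4\le3(\mathbb E|X|^2)^2$, so for the remaining components

$$\mathbb E|X|^2\le d+\sqrt2\,d^{3/4}+\sqrt{3\epsilon_d}\,\mathbb E|X|^2.$$

This proves the first assertion of (a).

Applying (2) to $q'$ and its complement shows that $D(q'\|p_d)$ is bounded. Under $q'$, the variable $d^{-1}\log p_d(X)$ tends in probability to $-\frac12\log(2\pi e)$, and it is bounded above by (A2). Since $h(q')=-D(q'\|p_d)-\mathbb E_{q'}\log p_d$, part (b) follows from Fatou's lemma.

Fix $\delta>0$. If the components with $\log\det\Sigma<-(2R+\delta)d$ formed a substantial submixture, (2) would contradict (b). Their weight therefore tends to zero. Discarding them, with $\delta=\delta_d\to0$ sufficiently slowly, completes the proof. □

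The discarded components do not affect weak limits, and we omit them below.

*Proof of the lower bound in Theorem 1.* Pass to a subsequence along which $D(q_d\|p_d)$ tends to its lower limit and $T$ has a limit law $\rho$ under $q_d$. That lower limit is at least $D(\rho\|\nu)$. It remains to show that $\rho$ has Gaussian factor $v(R,S)$.

By Lemma 4(a) and the arithmetic-geometric mean inequality, the numbers $d^{-1}\log\det\Sigma_i$ lie in a bounded interval. Split each shape class according to these numbers, using bins of width $1/d$. This gives $O(d\ell_d)$ classes. Within a class, covariances differ by a scalar factor of at most $e^{1/d}$.

For each class choose a common orthonormal eigenbasis, ordered by decreasing eigenvalue. Let $s_{ij}$ and $m_{ij}$ be the eigenvalues and mean coordinates of component $i$. Under this component, the coordinates $j>d^{2/3}$ contribute to $T$ an independent summand with variance

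$$V_i=\frac1d\sum_{j>d^{2/3}}(s_{ij}^2+2s_{ij}m_{ij}^2).$$

For these coordinates $s_{ij}\le\operatorname{tr}\Sigma_i/j=O(d^{1/3})$, so the quadratic coefficients $s_{ij}/\sqrt{2d}$ tend to zero uniformly. By Lemma 2(b), it suffices to prove that the weight of $\{i:V_i<v'\}$ tends to zero for every $v'<v(R,S)$.

Suppose instead that these components form a substantial submixture $q'$. Let $I$ be its random component and $J$ the class of $I$. Define

$$\bar s_{Jj}=\mathbb E[s_{Ij}\mid J],\qquad\bar c_{Jj}=\mathbb E[s_{Ij}+m_{Ij}^2\mid J].$$

Let $(c,s)=(\bar c_{Jj},\bar s_{Jj})$, with $j$ uniform on $\{1,\dots,d\}$ and independent of $J$. Then $0<s\le c$ and $\mathbb Ec\le1+o(1)$. Apply (2) once to the classes, with the Gaussian maximum-entropy bound, and once to the components, with Jensen's inequality. This yields

$$h(q')\le\log O(d\ell_d)+\frac d2\mathbb E\log(2\pi ec),\qquad h(q')\le\log k_d+\frac d2\mathbb E\log(2\pi es).$$

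By Lemma 4(b), the pair $(c,s)$ satisfies all constraints of (8) up to $o(1)$. Moreover, $s_{Ij}\ge e^{-1/d}\bar s_{Jj}$, so

$$v'\ge\mathbb EV_I\ge e^{-1/d}\,\mathbb E\big[s(2c-s)1_{\{j>d^{2/3}\}}\big].$$

This contradicts Lemma 3(a). □

For locked mixtures, a weighted statistic gives more information than $T$.

**Lemma 5.** *Let $q_d\in\mathcal Q_d(k_d,1)$ have bounded $D(q_d\|p_d)$. Along a subsequence, and after rotating coordinates, there are numbers $s_j\in(0,1]$ with the following properties.*

*(a) Their empirical law converges to that of a variable $s\in(0,1]$ with $\mathbb E\log s\ge-2R$.*

*(b) For any $z>1$, put $\omega_j=z/(z-g(s_j))$ and $\omega=z/(z-g(s))$. The statistic (A.1) is tight under $q_d$, and each of its limit laws has Gaussian factor*

$$\sigma_z^2=z(\mathbb E\omega^2-\mathbb E\omega).\tag{B.1}$$

*Proof.* Apply Lemma 4. Rotate so that the smallest remaining covariance matrix is $\operatorname{diag}(\tilde s_j)$, and set $s_j=\min(\tilde s_j,1)$. The second moments $c_j=\mathbb EX_j^2\ge\tilde s_j$ satisfy $\sum c_j\le d+o(d)$. The entropy bound gives $\sum\log c_j\ge-o(d)$. Hence $\sum(c_j-1-\log c_j)=o(d)$.

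For each $\epsilon>0$ we have $\log^+c\le\epsilon+C_\epsilon(c-1-\log c)$, so $\sum\log^+c_j=o(d)$. Therefore

$$\sum_j\log s_j\ge\sum_j\log\tilde s_j-\sum_j\log^+c_j\ge-2Rd-o(d).$$

Taking a weakly convergent subsequence of the empirical laws proves (a).

Every covariance matrix dominates $\operatorname{diag}(s_j)$. We can thus write $X_j=M_j+\sqrt{s_j}Z_j$, with $M$ independent of $Z$ and $\mathbb E|M|^2=O(d)$. Put $b_j=\omega_j^2s_j$. Both

$$\frac1d\sum_jb_j(X_j^2-M_j^2-s_j)\qquad\text{and}\qquad\frac1d\sum_jb_j(X_j^2-1)$$

tend to zero in probability. The first has mean zero and variance $O(1/d)$. The second tends to zero under $p_d$ by Lemma 1, and hence under $q_d$. It follows that

$$\operatorname{Var}(W\mid M)=\frac1d\sum_j\omega_j^2(s_j^2+2s_jM_j^2)\to\mathbb E[\omega^2g(s)]$$

in probability. The identity $\omega^2g(s)=z(\omega^2-\omega)$ and Lemma 2(b) give (B.1). Tightness carries over from $p_d$. □

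We note one consequence. The function $r\mapsto(1-e^{-2r})^{-2}$ is convex and decreasing. Monotone convergence and Jensen's inequality therefore give

$$\lim_{z\downarrow1}\mathbb E\omega=\mathbb E(1-s)^{-2}\ge\frac1{1-g(e^{-2R})},\tag{B.2}$$

where infinite values are allowed.

*Proof of the lower bounds in Theorem 2.* (a) Suppose $D(q_d\|p_d)\to0$ along a subsequence. By Pinsker's inequality, the limit law in Lemma 5 is $\nu_\omega$. Comparing characteristic functions, we obtain

$$v_*\ge\frac{\sigma_z^2-\operatorname{Var}\omega}{(\mathbb E\omega)^2}\ge1-\frac1{\mathbb E\omega}.$$

The second inequality uses $z>1$ and $\omega\ge1$. Now (B.2) gives $v_*\ge g(e^{-2R})$.

(b) Here $\nu_\omega$ is centered normal with variance $\tau_\omega=\mathbb E\omega^2-(1-\tau)(\mathbb E\omega)^2$. By (B.1),

$$(1-\tau)\mathbb E\omega>1\quad\Longrightarrow\quad\sigma_z^2>z\tau_\omega.\tag{B.3}$$

Apply Lemma 5 to a subsequence attaining $\liminf D(q_d\|p_d)$, and let $1<z<\lambda(R)$. The function $\check f_z$ is bounded and convex on $[0,\infty)$, and hence nonincreasing. Thus

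$$\mathbb E\omega=\mathbb Ef_z(-\tfrac12\log s)\ge\check f_z(R)>\frac1{1-\tau}.$$

Data processing, lower semicontinuity, (5) and (B.3) give

$$\liminf D(q_d\|p_d)\ge\Psi(\sigma_z^2/\tau_\omega)\ge\Psi(z).$$

Let $z\uparrow\lambda(R)$. If $\lambda(R)=1$, there is nothing to prove.

(c) Suppose $g(e^{-2R})>\tau$ and $D(q_d\|p_d)\to0$ along a subsequence, with $q_d\in\mathcal Q_d(k_d,\ell)$. The heaviest shape class gives a locked mixture $q'_d\le\ell q_d$, whose KL distance is bounded by (2). Apply Lemma 5 to $q_d'$. By (B.2) and (B.3), we have $\sigma_z^2>\tau_\omega$ for $z$ close to one.

Under $q_d$, the law of $W$ tends to $\nu_\omega$. Any limit $\rho$ under $q'_d$ therefore satisfies $\rho\le\ell\nu_\omega$. The function $\exp(t^2/(2\sigma_z^2))$ is integrable under $\nu_\omega$, but not under any law with Gaussian factor $\sigma_z^2$. This is a contradiction. □

## Appendix C: Construction of optimal mixtures

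We first construct a continuous mixture $\bar q$ with the required KL distance and then sample its components.

### C.1. Continuous mixtures

Split $\mathbb R^d$ into a fixed number $n$ of coordinate blocks, with sizes $d_b$ satisfying $\sqrt{d_b/d}\to e_b>0$. Write $\mathbf e=(e_1,\dots,e_n)^T$ and

$$\xi_b=\frac{|x_{(b)}|^2-d_b}{\sqrt{2d_b}},\qquad\nu_{\mathbf e}(d\xi)=(2\pi)^{-n/2}e^{-|\xi|^2/2-U(\mathbf e^T\xi)}d\xi.$$

The next lemma is an entropic limit theorem in the spirit of Barron (1986).

**Lemma 6.** *For each $d$, consider a random Gaussian with diagonal covariance. Suppose that, uniformly in $d$ and in the realization,*

- *the diagonal entries are bounded above, and all but at most one are bounded away from zero;*
- *the mean $y$ of $\xi$ is bounded, and $\operatorname{Var}\xi_b=G_b+o(1)$ with constants $G_b>0$.*

*Suppose also that $y$ converges in law to $\mu$. Let $\bar q$ be the average over the realization and over independent Haar orthogonal transformations of the blocks. Then, with $G=\operatorname{diag}(G_b)$,*

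$$\limsup D(\bar q\|p_d)\le D\big(\mu*\mathcal N(0,G)\,\|\,\nu_{\mathbf e}\big).\tag{C.1}$$

*Proof.* Let $\rho_d$ and $\gamma_d$ be the densities of $\xi$ under $\bar q$ and $\varphi$. Both distributions are invariant under the block transformations, so

$$D(\bar q\|p_d)=\int\rho_d\log\rho_d-\int\rho_d\log\gamma_d+\mathbb E_{\bar q}U_d(T).\tag{C.2}$$

Given the Gaussian, the $\xi_b$ are independent. By Lemma 2(a), their characteristic functions approach those of $\mathcal N(y_b,G_b)$, uniformly in the realization. For large $d$ they are bounded by $(1+cu^2/d_b)^{-(d_b-1)/4}\le(1+c'u^2)^{-1}$, with constants $c,c'>0$. Fourier inversion shows that $\rho_d\le C$ and that $\rho_d$ converges pointwise to the density $\rho$ of $\mu*\mathcal N(0,G)$. Fatou's lemma applied to $\rho_d\log(C/\rho_d)$ gives

$$\limsup\int\rho_d\log\rho_d\le\int\rho\log\rho.$$

Each $\xi_b$ is conditionally a Gaussian quadratic polynomial with bounded mean and variance, so all its moments are bounded. Since $T=\sum_b\sqrt{d_b/d}\,\xi_b$, conditions (A1) and (A2) show that the last term of (C.2) tends to $\int U(\mathbf e^T\xi)\rho(\xi)d\xi$.

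For the middle term, put $u_b=\xi_b\sqrt{2/d_b}$. By Stirling's formula, block $b$ contributes to $-\log\gamma_d$ the constant $\frac12\log2\pi+o(1)$ plus

$$\frac{d_b}2\big[u_b-\log(1+u_b)\big]+\log(1+u_b)\le\frac{\xi_b^2}2\max\Big(1,\frac1{1+u_b}\Big)+u_b.$$

The variable $|X_{(b)}|^2$ stochastically dominates a fixed multiple of $\chi^2_{d_b-1}$, so $\mathbb E(1+u_b)^{-4}$ is bounded. The right-hand side is therefore uniformly integrable, and its mean tends to $\frac12\int\xi_b^2\rho$. Adding the three terms proves (C.1). □

Two remarks on the right-hand side of (C.1) will be needed.

(i) It is continuous in $(\mu,G)$ when $G$ is positive definite and $\mu$ varies weakly on a fixed compact set. This follows by dominated convergence, since the densities have locally uniform Gaussian tails and $U$ grows polynomially.

(ii) Any finite value attained by a general $\mu$ is a limit of values attained by compactly supported measures. To see this, condition $\mu$ on large balls. The convolved densities converge pointwise and are at most twice the original density. Dominated convergence applies to the integrand $x\log x-x+1$, evaluated at the likelihood ratio.

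### C.2. Sampling of components

For $\alpha>1$, let $D_\alpha(q\|\varphi)=(\alpha-1)^{-1}\log\int q^\alpha\varphi^{1-\alpha}$ and $\vartheta=1-1/\alpha$. The following lemma combines two-layer soft covering (Cuff 2013) with the logarithmic estimate of Hayashi (2011).

**Lemma 7.** *Let densities $q_{\theta\theta'}$ be indexed by independent random parameters. Put $q_\theta=\mathbb E_{\theta'}q_{\theta\theta'}$ and $\bar q=\mathbb Eq_\theta$. Suppose that always $D_\alpha(q_{\theta\theta'}\|\varphi)\le A$ and $D_\alpha(q_\theta\|\varphi)\le B$. For all positive integers $L,N$, there are parameter values such that $q=(LN)^{-1}\sum_{l\le L,\,j\le N}q_{\theta_l\theta'_{lj}}$ satisfies*

$$D(q\|p_d)\le D(\bar q\|p_d)+\frac1\vartheta\left[\Big(\frac{e^A}{LN}\Big)^{\vartheta}+\Big(\frac{e^B}L\Big)^{\vartheta}\right].\tag{C.3}$$

*Proof.* Draw all parameters independently. Since $\mathbb Eq=\bar q$, we have $\mathbb ED(q\|p_d)=D(\bar q\|p_d)+\mathbb ED(q\|\bar q)$. Symmetry and Jensen's inequality, conditionally on the parameters of one component, give

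$$\mathbb ED(q\|\bar q)\le\mathbb E\int q_{\theta\theta'}\log\Big(1+\frac{q_{\theta\theta'}}{LN\bar q}+\frac{q_\theta}{L\bar q}\Big).$$

Use $\log(1+x+y)\le(x^\vartheta+y^\vartheta)/\vartheta$. By Hölder's inequality,

$$\mathbb E\int q_{\theta\theta'}\Big(\frac{q_{\theta\theta'}}{\bar q}\Big)^\vartheta\le\Big(\mathbb E\int q_{\theta\theta'}^\alpha\varphi^{1-\alpha}\Big)^{1/\alpha}\Big(\mathbb E\int q_{\theta\theta'}\frac\varphi{\bar q}\Big)^\vartheta\le e^{\vartheta A},$$

because the last factor equals one. The other term is treated in the same way after averaging over $\theta'$. □

For $q=\mathcal N(m,\operatorname{diag}(s_j))$, with all $n_j=\alpha+(1-\alpha)s_j$ positive,

$$D_\alpha(q\|\varphi)=\sum_j\left[\frac{\alpha m_j^2}{2n_j}-\frac12\log s_j-\frac{\log n_j}{2(\alpha-1)}\right].$$

If the $s_j$ are bounded above and $\mathbb E_q|X|^2=d+o(d)$, it follows for $\alpha$ close to one that

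$$D_\alpha(q\|\varphi)\le-\frac12\sum_j\log s_j+C(\alpha-1)d+o(d).\tag{C.4}$$

Expansion about $s_j=1$ also gives

$$D_\alpha(\mathcal N(0,\kappa^2\mathrm I)\|\varphi)=O(1)\qquad\text{if }\kappa^2=1+O(d^{-1/2}).\tag{C.5}$$

### C.3. Proof of the upper bound in Theorem 1

Choose a finitely valued pair $(c,s)$ as in Lemma 3(b), and put $v_0=\mathbb E[s(2c-s)]$. The constraints force $c\equiv1$ if $S=0$, and also $s\equiv1$ if $R=0$. Fix a compactly supported probability measure $\mu$ on $\mathbb R$ and a number $\delta>0$.

Assign the values of $(c,s)$ to the coordinates $j=1,\dots,d$, with relative frequencies equal to their probabilities up to $O(1/d)$. Put $a=\sqrt{d(1-\mathbb Ec)}$. If $a>0$, reset $c_1=s_1=1/d$. In both cases $a^2+\sum c_j=d+O(1)$. Let $M$ be normal with mean $(a,0,\dots,0)$ and covariance $\operatorname{diag}(c_j-s_j)$, and define

$$Y=\frac{|M|^2+\sum_js_j-d}{\sqrt{2d}},\qquad V=\frac1d\sum_j(s_j^2+2s_jM_j^2).$$

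Then $Y$ has a centered, possibly degenerate, normal limit. The variable $V$ has mean $v_0+O(1/d)$ and variance $O(1/d)$. In particular, the large mean in the first coordinate contributes only $O(1/d)$ to $V$. The event

$$\mathcal E=\{|Y|\le\delta,\ |V-v_0|\le d^{-1/4}\}$$

therefore has probability bounded away from zero.

Draw $M$ conditionally on $\mathcal E$, draw $t\sim\mu$ independently, and set $\kappa^2=1+t\sqrt{2/d}$. Let $\theta'=(M,t)$, let $\theta$ be a Haar orthogonal matrix, and let $q_{\theta\theta'}$ be the image under $\theta$ of

$$\mathcal N\big(\kappa M,\ \kappa^2\operatorname{diag}(s_j)\big).$$

Under this Gaussian, $T$ has mean $t+\kappa^2Y$ and variance $\kappa^4V$. Lemma 6 with one block gives

$$\limsup D(\bar q\|p_d)\le D\big(\mu*\mu_\delta*\mathcal N(0,v_0)\,\|\,\nu\big),\tag{C.6}$$

where $\mu_\delta$, the limit law of $Y$ given $\mathcal E$, is supported on $[-\delta,\delta]$.

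Apply Lemma 7 with $L=\ell_d$ and $N=\lfloor k_d/\ell_d\rfloor$, so that $LN\ge k_d/2$. Components with the same $\theta$ have the same shape. The resulting mixture thus lies in $\mathcal Q_d(k_d,\ell_d)$. We check that both error terms in (C.3) vanish for a fixed $\alpha$ sufficiently close to one.

If $R>0$, then (C.4) and $\mathbb E\log s>-2R$ allow $A=(R-\epsilon)d$ for some $\epsilon>0$ and large $d$. If $R=0$, then $M=0$ and (C.5) allows $A=O(1)$. In both cases $e^A/k_d\to0$.

For the second term, removing the conditioning shows that, up to the transformation $\theta$,

$$q_\theta\le\frac1{\mathbb P(\mathcal E)}\int\mathcal N\big((\kappa a,0,\dots,0),\ \kappa^2\operatorname{diag}(c_j)\big)\,\mu(dt).$$

By convexity of $x^\alpha$, we may take $B$ to be the supremum of $D_\alpha(\cdot\|\varphi)$ over the Gaussians on the right, plus $O(1)$. If $S>0$, (C.4) allows $B=(S-\epsilon)d$. If $S=0$, then $a=0$ and all $c_j=1$, so (C.5) allows $B=O(1)$. Since $\ell_d\to\infty$, we have $e^B/\ell_d\to0$ in both cases.

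Hence $\limsup K_d(k_d,\ell_d)$ is at most the right-hand side of (C.6). Let $\delta\to0$ and $v_0\to v(R,S)$, using remark (i) of Sec. C.1. Then take the infimum over $\mu$, using remark (ii). □

### C.4. Proof of the upper bounds in Theorem 2

Choose block proportions $e_b^2$ and numbers $r_b>0$ with $\sum_be_b^2r_b<R$. Put $s_b=e^{-2r_b}$ and $G=\operatorname{diag}(g(s_b))$. All components will have the same covariance, equal to $s_b\mathrm I$ on block $b$.

Draw $y$ from a compactly supported law $\mu$ on $\mathbb R^n$. On each block, independently draw the mean uniformly from the sphere of squared radius $(1-s_b)d_b+y_b\sqrt{2d_b}$. This is a blockwise version of the spherical codes of Shannon (1959). Under the resulting component, $\xi_b$ has mean $y_b$ and variance $g(s_b)+o(1)$, so Lemma 6 applies.

Use Lemma 7 with the mean as $\theta$, no parameter $\theta'$, $L=k_d$ and $N=1$. Its error terms vanish by (C.4). We obtain

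$$\limsup K_d(k_d,1)\le D\big(\mu*\mathcal N(0,G)\,\|\,\nu_{\mathbf e}\big).\tag{C.7}$$

By remark (ii), this holds for every probability measure $\mu$.

For (a) and (c), the hypothesis $g(e^{-2R})\le v_*<1$ implies $R>0$. Take one block and a compactly supported $\mu$, let $r_1\uparrow R$, and then minimize over $\mu$. This gives $\limsup K_d(k_d,1)\le\Lambda(g(e^{-2R}))=0$.

For (b) with $R=0$, use $q=\varphi$, for which $D(\varphi\|p_d)\to D(\mathcal N(0,1)\|\nu)=\Psi(1/\tau)$.

Now let $R>0$ and $z>\lambda(R)$. There is a $z'\in(1,z)$ with $(1-\tau)\check f_{z'}(R)\le1$. Since $f_z-1\le(z'/z)(f_{z'}-1)$, we have $(1-\tau)\check f_z(R)<1$. By the definition of the convex minorant, there is a finite convex combination with $\sum_be_b^2r_b=R$ and

$$(1-\tau)\sum_be_b^2f_z(r_b)<1.\tag{C.8}$$

Replace $r_b$ by $(1-\epsilon)r_b+\epsilon R/2$. For small $\epsilon>0$ this preserves (C.8) and makes (C.7) applicable.

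Here $\nu_{\mathbf e}=\mathcal N(0,P)$ with $P=\mathrm I-(1-\tau)\mathbf e\mathbf e^T$. Inequality (C.8) reads

$$(1-\tau)\,\mathbf e^T(\mathrm I-G/z)^{-1}\mathbf e<1,$$

which implies $G\preceq zP$. In addition, $x^TGx\le|x|^2=x^TPx$ for all $x\perp\mathbf e$. Thus $P^{-1/2}GP^{-1/2}$ has at most one eigenvalue greater than one, and that eigenvalue is at most $z$.

Raise all its eigenvalues below one to one, and write the result as $P^{-1/2}\Gamma P^{-1/2}$. Then $\Gamma\succeq G$ and $D(\mathcal N(0,\Gamma)\|\mathcal N(0,P))\le\Psi(z)$. Taking $\mu=\mathcal N(0,\Gamma-G)$ in (C.7) and letting $z\downarrow\lambda(R)$ completes the proof. □

## References

Barron, A. R. (1986). Entropy and the central limit theorem. *Ann. Probab.* **14**, 336–342.

Cuff, P. (2013). Distributed channel synthesis. *IEEE Trans. Inform. Theory* **59**, 7071–7096.

Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inform. Theory* **39**, 752–772.

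Hayashi, M. (2011). Exponential decreasing rate of leaked information in universal random privacy amplification. *IEEE Trans. Inform. Theory* **57**, 3989–4001.

Huix, T., Korba, A., Durmus, A., and Moulines, E. (2024). Theoretical guarantees for variational inference with fixed-variance mixture of Gaussians. arXiv:2406.04012.

Jaakkola, T. S. and Jordan, M. I. (1998). Improving the mean field approximation via the use of mixture distributions. In *Learning in Graphical Models*, ed. M. I. Jordan, MIT Press, Cambridge, MA, 163–174.

Ma, Y., Wu, Y., and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

Nguyen, H. D. (2026). Characterisations of Kullback–Leibler approximation by finite Gaussian mixtures. arXiv:2604.10899.

Opper, M. and Archambeau, C. (2009). The variational Gaussian approximation revisited. *Neural Computation* **21**, 786–792.

Petit-Talamon, M., Lambert, M., and Korba, A. (2025). Variational inference with mixtures of isotropic Gaussians. arXiv:2506.13613.

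Shannon, C. E. (1959). Probability of error for optimal codes in a Gaussian channel. *Bell System Tech. J.* **38**, 611–656.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* **21**, 163–179.

Zobay, O. (2014). Variational Bayesian inference with Gaussian-mixture approximations. *Electronic Journal of Statistics* **8**, 355–389.
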